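# Connected Submodular Maximization with Heterogeneous Costs: A Logarithmic Approximation for Disk Graphs and Graphs of Bounded Hub Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deployment of a connected wireless network under a budget, where every site has its own cost and the benefit is a nondecreasing submodular function. To our knowledge, only polynomial ratios were known in polynomial time for disk graphs, which model routers of unequal range. We introduce a VC-type graph parameter, the hub dimension $\tau$, and construct in time $n^{O(\tau+1)}$ a digraph whose walks represent the connected vertex sets with constant loss. Combined with a recent orienteering algorithm of Belgi and Nutov, this gives a deterministic $O(\log k)$-approximation in time $n^{O(\tau+1)}$, where $k$ is the number of sites in an optimal solution. The budget is never exceeded, and the constant in the ratio is absolute. The time is polynomial on disk graphs and on every class that excludes a fixed split graph as an induced minor. In contrast, under the Exponential Time Hypothesis, balls of two radii in three dimensions admit no polynomial-time $n^{o(1)}$-approximation. Under the same hypothesis, every class that is closed under induced minors and determined by its blocks has one of these two behaviors.

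## I. INTRODUCTION

In a rural mesh network, routers mounted on masts forward traffic to a gateway. A planner with a fixed budget must choose sites that form a connected network and serve the population well. Kuo, Lin, and Tsai [1] observed that coverage and throughput are both submodular, so one algorithm can serve either goal. For sites with different costs and a budget $B$, they obtained the ratio $O(\sqrt B)$ on unit disk graphs, with an additional factor of the maximum degree on general graphs.

Sites that differ in cost usually differ in range as well, because a taller mast sees farther. In the radio-horizon model, two masts communicate when their horizon disks overlap. The communication graph is then a disk graph with arbitrary radii, in which one expensive site can link many cheap clusters.

Such hubs are the source of the difficulty. With equal costs, a connected set can be replaced by a walk around its spanning tree, and walks admit a logarithmic approximation [2]. With unequal costs, the walk pays for a hub on every return. It could instead remember the hubs it has paid for, but nested hubs make the number of memory states superpolynomial. Indeed, under a hypothesis on the complexity of satisfiability, general graphs admit no polynomial-time polylogarithmic approximation [3]. Positive results are known for classes that exclude a topological minor or certain induced forests [3]. Disk graphs satisfy neither condition, since they include all complete graphs and all forests.

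We show that a walk needs to remember only which clusters a hub can reach. The hub dimension $\tau$ (Definition 1) bounds the number of possibilities, and the descriptions of all nested hubs together take $O((\tau+1)\log n)$ bits. Our results are as follows.

- In time $n^{O(\tau+1)}$ we build a digraph, independent of the objective and the budget, in which every walk from a root yields a connected set of no greater cost. Conversely, every connected set is covered by a constant number of walks of no greater cost (Theorem 2).
- Using [2], we obtain an $O(\log k)$-approximation for the budgeted problem, with or without a prescribed gateway. We also obtain an $O(\log^2 g)$-approximation for node-weighted group Steiner tree with $g$ groups. Both take time $n^{O(\tau+1)}$, and disk graphs have $\tau\le4$.
- Under the Exponential Time Hypothesis (ETH), we rule out polynomial-time $n^{o(1)}$-approximation on ball graphs in $\mathbb R^3$. We also classify all graph classes that are closed under induced minors and determined by their blocks (Theorem 6).

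Section II constructs the digraph. Section III derives the algorithms and applies them to graph classes. Section IV proves the hardness results, Section V discusses earlier work, and Section VI concludes.

## II. REPRESENTING CONNECTED SETS BY WALKS

### A. Preliminaries

Let $G=(V,E)$ have $n$ vertices and weights $w:V\to\mathbb Z^+$. A vertex set is *connected* if it is nonempty and induces a connected subgraph. Two sets *touch* if they intersect or an edge joins them. A vertex $v$ touches $C$ if $\{v\}$ does. Logarithms in asymptotic bounds are at least one, and running times omit a fixed polynomial in the bit length of the numbers.

**Definition 1.** Pairwise non-touching connected sets $C_1,\dots,C_t$ are *shattered* if, for every $I\subseteq[t]$, some vertex touches exactly the sets $C_i$ with $i\in I$. The *hub dimension* $\tau=\tau(G)$ is the largest size of a shattered family.

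Clearly $\tau\le\log_2 n$, and deleting vertices does not increase $\tau$. Our algorithms do not need to know $\tau$.

We will have to describe a vertex relative to sets that may touch each other. Given a list $C_1,\dots,C_m$ of connected sets, the *fingerprint* of $v$ is the set of indices chosen by the following scan. For $i=1,\dots,m$, choose $i$ if $v$ touches $C_i$ and $C_i$ touches no previously chosen set.

**Lemma 1.** *The vertices of $G$ have at most $(m+1)^\tau$ distinct fingerprints.*

*Proof:* Call an index set independent if the corresponding sets are pairwise non-touching. For $X\subseteq[m]$ and $A\subseteq V$, let $g(X,A)$ count the distinct fingerprints of vertices in $A$ when only the indices in $X$ are scanned. Let $s(X,A)$ count the independent subsets of $X$ that are shattered by vertices of $A$. We prove $g(X,A)\le s(X,A)$ by induction on $|X|$.

Both numbers are zero if $A$ is empty. Otherwise both are one if $X$ is empty. In the remaining case, let $i=\min X$. Let $A_1$ consist of the vertices of $A$ that touch $C_i$, and let $A_0=A\setminus A_1$. Put $X_0=X\setminus\{i\}$, and let $X_1$ consist of those $j\in X_0$ for which $C_j$ does not touch $C_i$. Then
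$$g(X,A)=g(X_0,A_0)+g(X_1,A_1)\le s(X_0,A_0)+s(X_1,A_1).$$
A set counted by either term on the right is counted by $s(X,A)$. If $Y$ is counted by both, then $Y\cup\{i\}$ is also independent and shattered by $A$. This completes the induction. Finally, $s([m],V)\le\sum_{j\le\tau}\binom mj\le(m+1)^\tau$. ∎

### B. Cells

For the rest of this section, $G$ is connected and $W=w(V)$. Let $d(x,y)$ be the least weight of an $x$–$y$ path, counting both ends, so that $d(x,x)=w(x)$. This function satisfies the triangle inequality. The ball $K(x,\rho)=\{y:d(x,y)\le\rho\}$ is connected whenever $\rho\ge w(x)$.

The *scales* are $1,8,64,\dots,\delta_0$, where $\delta_0$ is the least power of 8 that is at least $3W$. For each scale $\delta$, scan the vertices $p$ with $w(p)\le\delta$ in nonincreasing order of $|K(p,\delta)|$. Accept $p$ if $K(p,\delta)$ is disjoint from the balls already accepted at this scale. An accepted pair $c=(p,\delta)$ is a *cell*. Its inner ball, outer ball, and size are
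$$I_c=K(p,\delta),\qquad O_c=K(p,3\delta),\qquad \sigma(c)=\delta\,|I_c|\,|O_c|.$$
There is one cell $c_0$ of scale $\delta_0$. Both of its balls equal $V$, so $\sigma(c_0)\le24Wn^2$.

For $w(x)\le\delta$, fix a cell $c=c(x,\delta)$ of scale $\delta$ that was accepted no later than $x$ was scanned and whose inner ball meets $K(x,\delta)$. Its center is within distance $2\delta$ of $x$. Hence
$$|K(x,\delta)|\le|I_c|,\qquad K(x,\delta)\subseteq O_c\subseteq K(x,5\delta).\tag{1}$$

**Definition 2.** A cell $c'$ is a *subcell* of $c$, written $c'\prec c$, if it has a smaller scale, $I_{c'}\subseteq O_c$, and $|O_{c'}|\le|I_c|$.

In particular, every cell other than $c_0$ is a subcell of $c_0$.

**Claim 1.**

1. *For every cell $c$, we have $\sum_{c'\prec c}\sigma(c')\le\sigma(c)/7$.*
2. *If $\delta'<\delta$ are scales, $w(y)\le\delta'$, and $d(x,y)\le\delta/3$, then $c(y,\delta')\prec c(x,\delta)$.*

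*Proof:* The subcells of one scale $\delta'$ have disjoint inner balls inside $O_c$. Their sizes therefore sum to at most $\delta'|O_c||I_c|$. Summing over the smaller scales gives part 1.

For part 2, we have $1/3+5/8<1$, so the outer ball of $c(y,\delta')$ lies in $K(y,5\delta')\subseteq K(x,\delta)$. Now apply (1) to $x$. ∎

### C. The Walk Graph

Algorithm 1 builds a digraph $H(c)$ for each cell $c$. A walk moves on *floors*, which are copies of $G$. At a hub, it may enter a *memory node*, which stores a class of vertices containing that hub. From there it can make several excursions without paying for the hub again. Large subcells get coarse classes, so they are copied only a few times.

**Algorithm 1: Construction of $H(c)$**

1. Create the top floor, with one node labeled $x$ for each $x\in V$. For every ordered pair of adjacent vertices $x,y$, add a *step* arc $x\to y$ of length $w(y)$. Stop if $c$ has no subcell.
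2. Number the subcells $c_1,c_2,\dots$ by nonincreasing size. Put $c_t$ in batch $j$ if $2^{2^j}\le t+1<2^{2^{j+1}}$. Let $0,\dots,J$ be the nonempty batches.
3. In each batch, list the outer balls by nondecreasing scale and compute all fingerprints. Let $\mathcal P_j$ partition $V$ according to the fingerprints in batches $0,\dots,j$.
4. For each $j\le J$ and $Z\in\mathcal P_j$, create an unlabeled memory node $(j,Z)$. Give it a private copy of $H(c_t)$ for each $c_t$ in batch $j$.
5. Add *record* arcs $x\to(J,Z)$ for $x\in Z$, and *forget* arcs $(j,Z)\to(j-1,Z')$ for $Z\subseteq Z'$. These have length zero.
6. For each node $u$ on the top floor of a private copy of $(j,Z)$, add an *entry* arc $(j,Z)\to u$ of length
$$\ell(Z,u)=\max_{v\in Z}\big(d(v,u)-w(v)\big).$$
Also add zero-length *exit* arcs from this node to $(j,Z)$ and to node $u$ of the floor from Line 1.

Put $H=H(c_0)$.

**Lemma 2.** *$H(c)$ has at most $\sigma(c)^{4\tau+1}$ floors.*

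*Proof:* By Lemma 1, batch $i$ has at most $2^{\tau2^{i+1}}$ fingerprints. If $c_t$ is in batch $j$, the number of private copies of $H(c_t)$ is therefore
$$|\mathcal P_j|\le2^{\tau2^{j+2}}\le(t+1)^{4\tau}.$$
Claim 1 and the ordering give $(t+1)\sigma(c_t)\le\sigma(c)$. By induction on the scale, the number of floors is at most
$$1+\sum_t(t+1)^{4\tau}\sigma(c_t)^{4\tau+1}\le1+\sigma(c)^{4\tau}\sum_t\sigma(c_t)\le1+\frac{\sigma(c)^{4\tau+1}}7.$$
If $c$ has a subcell, then $\sigma(c)\ge8$ and the bound follows. Otherwise there is just one floor. ∎

**Lemma 3.** *Given a walk of length $\ell$ that starts at node $r$ of the top floor of $H$, we can efficiently find a connected set $S$ that contains all its labels and satisfies $w(S\setminus\{r\})\le\ell$.*

*Proof:* A private copy can be entered only from its memory node. Hence the first arrival at any memory node uses a record or forget arc. By induction along the walk, whenever it is at $(j,Z)$, some member of $Z$ has already appeared as a label.

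Start with $S=\{r\}$. At a step arc, add the new label. At an entry arc from $(j,Z)$ to $u$, take a member $v\in Z\cap S$ and add a least-weight $v$–$u$ path. This adds weight at most $\ell(Z,u)$. The other arcs introduce no new label. ∎

**Lemma 4.** *Every connected set $S\ni r$ is the label set of a closed walk at node $r$ of the top floor of $H$, of length at most $291\,w(S)$.*

*Proof:* Root a spanning tree of $G[S]$ at $r$. Let $h(u)$ be the largest weight of a downward path starting at $u$, and let $\delta(u)$ be the least scale that is at least $3h(u)$. Then $\delta(u)<24h(u)$. Write $c(u)=c(u,\delta(u))$.

At each non-leaf vertex, designate one child of largest $h$ as *principal*, and call the others *side* children. The path that starts at a side child $u$ and follows principal children has weight $h(u)$. These paths are disjoint, so
$$\sum_{u\text{ a side child}}h(u)\le w(S).\tag{2}$$
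A side child $u$ of $v$ is *short* if $\delta(u)<w(v)$.

Say that a cell $c$ *serves* a vertex $a$ if $c(u)\prec c$ for every short proper descendant $u$ of $a$. Such a cell also serves all descendants of $a$. The cell $c_0$ serves $r$, since short vertices have $\delta(u)<W$. Moreover, $c(a)$ serves $a$. Indeed, a short proper descendant $u$ with parent $v$ satisfies
$$\delta(u)<w(v)\le h(a)<\delta(a),\qquad d(a,u)\le h(a)\le\delta(a)/3,$$
so Claim 1 applies.

Whenever $c$ serves $v$, define recursively a closed walk $\mathrm{Tour}(v,c)$ at node $v$ of the top floor of $H(c)$.

1. For each child $u$ that is not short, step to $u$, perform $\mathrm{Tour}(u,c)$, and step back.
2. If $v$ has short children, take the record arc at $v$ and process them in nonincreasing order of the batch of $c(u)$. For each such $u$, follow forget arcs down to that batch, enter the private copy of $H(c(u))$ at $u$, and perform $\mathrm{Tour}(u,c(u))$.
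3. After each short child but the last, exit to the memory node. After the last, exit to the floor and step to $v$.

We now bound the entry arc for a short child $u$ of $v$. It starts at a memory node $(j,Z)$ with $v\in Z$. Since $u\in O_{c(u)}$, the vertex $v$ touches this ball. Thus the fingerprint of $v$ in batch $j$ contains a cell $c'$ that is listed no later than $c(u)$ and whose outer ball touches $O_{c(u)}$. Possibly $c'=c(u)$.

Every $v'\in Z$ has the same fingerprint, so it touches $O_{c'}$. Both cells have scale at most $\delta(u)$, so any two vertices of the same outer ball are at distance at most $6\delta(u)$. Passing from $v'$ through the two balls gives
$$\ell(Z,u)\le12\delta(u)<288h(u).$$

If a side child $u$ of $v$ is not short, the step back from $u$ costs $w(v)\le\delta(u)<24h(u)$. Apart from these steps, each vertex is the head of at most three step arcs of the walk: from its parent, from its principal child, and from its last short child. By (2), $\mathrm{Tour}(r,c_0)$ has length at most $(3+288)w(S)$. ∎

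Every memory node owns a private floor, so there are no more memory nodes than floors. Lemmas 2–4 now give the following.

**Theorem 1.** *For a connected graph with positive integer weights of total $W$, the digraph $H$ can be built in time $W^{O(\tau+1)}$. Its walks yield connected sets as in Lemma 3, and every connected set $S$ is traced by a closed walk of length at most $291\,w(S)$.*

## III. CONNECTED SUBMODULAR MAXIMIZATION UNDER A BUDGET

### A. Problem Definition

**Problem 1** (MCSB [1]). The input consists of $G$, $w$, an integer budget $B$, and a value oracle for a nondecreasing submodular function $f$ on $V$ with $f(\emptyset)=0$. Find a set $S$ such that

1. $S$ is connected,
2. $w(S)\le B$,
3. $f(S)$ is maximized.

In the *rooted* version, $S$ must also contain a given vertex $r$ with $w(r)\le B$.

The unrooted version reduces to the rooted one by trying every root. Let $k\le\min\{n,B\}$ be the number of vertices in an optimal solution. We use the following result.

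**Fact 1** (Belgi and Nutov [2, Theorem 3(i)]). *Consider a digraph with nonnegative arc lengths, two endpoints, a length budget that admits a walk between them, an integer $s\ge1$, and a value oracle for a nondecreasing submodular function $F$ with $F(\emptyset)=0$. A deterministic polynomial-time algorithm returns a feasible walk of value at least $F(Y)/O(\log s)$ for every set $Y$ of at most $s$ nodes that lie on one feasible walk.*

### B. Approximation Algorithm

Theorem 1 depends on the magnitude of the weights, and its factor 291 would violate the budget. We remove both defects by paying exactly for one root path, the *spine*, and using Theorem 1 only for the branches.

**Algorithm 2: Approximation algorithm for rooted MCSB**

1. Create a node $\hat v$ labeled $v$ for each $v\in V$. For adjacent $v,u$, add $\hat v\to\hat u$ of length $w(u)$. Add a sink with a zero-length arc from every $\hat v$.
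2. For each vertex weight $\omega$ and each component $Q$ of $G[\{x:w(x)\le\omega\}]$, apply Theorem 1 to $Q$ with weights $w_\omega(x)=\lceil nw(x)/\omega\rceil$. Multiply all arc lengths by $\omega/n$, and call the result $H_{\omega,Q}$.
3. Give each $\hat v$ a private copy of every $H_{\omega,Q}$. For each neighbor $u\in Q$ of $v$, add an arc of length $w(u)$ from $\hat v$ to node $u$ of the top floor, and a reverse arc of length zero. Call the whole digraph $\widehat H$.
4. Let $F(X)$ be the value of $f$ on the labels of $X$. For $s=1,\dots,n$, apply Fact 1 from $\hat r$ to the sink with budget $B-w(r)$.
5. Convert the best walk into a connected set by Theorem 2(1), and return it.

The next claim is a form of the tree covering in [1, Claim 3].

**Claim 2.** *Suppose the non-root vertices of a rooted tree have total weight $C$, and let $m>0$. The vertices can be covered by at most $2C/m+1$ subtrees, each of weight at most $m$ apart from its top vertex.*

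*Proof:* While possible, choose a lowest vertex $x$ whose proper descendants weigh more than $m$. Collect its child subtrees $T_1,\dots,T_i$ until their total weight first exceeds $m$. Output $\{x\}\cup T_1\cup\dots\cup T_{i-1}$ and $T_i$. The latter qualifies by the choice of $x$. Then delete $T_1,\dots,T_i$. Each round deletes weight more than $m$. Finally, output what remains. ∎

**Theorem 2.** *For every graph with positive integer weights, $\widehat H$ can be built in time $n^{O(\tau+1)}$, and the following hold for every vertex $r$.*

1. *From a walk of length $\ell$ starting at $\hat r$, we can efficiently find a connected set of weight at most $w(r)+\ell$ that contains all its labels.*
2. *Every connected set $S\ni r$ is covered by the labels of at most 1201 walks from $\hat r$ to the sink, each of length at most $w(S)-w(r)$.*

*Proof:* In Line 2, the rounded weights total at most $n^2$, and $\tau(Q)\le\tau$. This gives the running time.

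For part 1, an arc from a spine node to a labeled node pays for its new label. A return from a private copy to $\hat v$ introduces no new label. To each maximal subwalk inside a copy, apply Lemma 3 and the inequality $w\le(\omega/n)w_\omega$.

For part 2, consider first a subtree $T'$ whose top vertex $u$ is adjacent to $v$. Let $\omega$ be the largest weight in $T'$. Then $(\omega/n)w_\omega(T')\le w(T')+\omega\le2w(T')$. By Lemma 4, an excursion from $\hat v$ back to $\hat v$ visits all labels of $T'$ with length at most
$$w(u)+582\,w(T')\le600\,w(T').\tag{3}$$

Now root a spanning tree of $G[S]$ at $r$. Let $P$ be a heaviest path from $r$ in this tree, and put $C=w(S)-w(P)$. If $C=0$, walk along $P$. Otherwise, contract $P$ into the root and apply Claim 2 with $m=C/600$. This gives at most 1201 pieces.

For a piece containing the contracted root, use $P$ as the spine. For any other piece, use the tree path from $r$ to its top vertex. In both cases the spine weighs at most $w(P)$, and the rest of the piece consists of subtrees attached to the spine, of total weight at most $m$. Follow the spine, make the excursions (3), and finish at the sink. The length is at most $w(P)-w(r)+600m=w(S)-w(r)$. ∎

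**Theorem 3.** *Rooted and unrooted MCSB admit a deterministic $O(\log k)$-approximation in time $n^{O(\tau+1)}$. More precisely, the output is feasible and has value at least $f(Y)/O(\log|Y|)$ for every nonempty subset $Y$ of a feasible solution. The constant in the ratio is absolute.*

*Proof:* The output is feasible by Theorem 2(1). The function $F$ is nondecreasing and submodular. By Theorem 2(2) and subadditivity, some feasible walk has among its labels a set $Y'\subseteq Y$ with $f(Y')\ge f(Y)/1201$. Choose one node of this walk for each label in $Y'$, and apply Fact 1 with $s=|Y|$. ∎

**Corollary 1.** *Node-weighted group Steiner tree, which asks for a least-weight connected set containing $r$ and meeting each of $g$ given groups, admits a deterministic $O(\log^2g)$-approximation in time $n^{O(\tau+1)}$.*

*Proof:* By doubling, guess a budget between the optimum and twice the optimum. Let $f$ count the groups that a set meets among those not yet met. At most $g$ vertices of an optimal solution attain the full value. Each application of Theorem 3 therefore meets a $1/O(\log g)$ fraction of the remaining groups. The union of $O(\log^2g)$ outputs meets all groups and is connected through $r$. ∎

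### C. Applications

A *split graph* is one whose vertices can be partitioned into a clique and an independent set. An *induced minor* is obtained by deleting vertices and contracting edges.

**Lemma 5.**

1. *Intersection graphs of closed disks in the plane have $\tau\le4$. This also holds for disks in the shortest-path metric of a polygonal domain with obstacles.*
2. *Graphs with no induced $K_{1,s}$, where $s\ge2$, have $\tau<s$.*
3. *Graphs containing no subdivision of $K_s$, where $s\ge3$, have $\tau<\binom s2$.*
4. *For each split graph $X$, the graphs with no induced minor $X$ have bounded $\tau$.*

*Proof:* For part 1, suppose five sets are shattered. The unions $R_1,\dots,R_5$ of their disks are disjoint, compact, and path-connected. For each pair $ab$, some disk with center $o_{ab}$ meets $R_a$ and $R_b$ and none of the other three. Draw shortest paths from $o_{ab}$ to $R_a$ and to $R_b$. They stay in that disk, so they avoid the other three regions.

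Let $ab$ and $ce$ be disjoint pairs. Suppose the path from $o_{ab}$ to $R_a$ meets the path from $o_{ce}$ to $R_c$ at a point $y$. By symmetry, assume that $y$ is no farther from $R_c$ than from $R_a$. Then the same is true of $o_{ab}$, so its disk meets $R_c$, a contradiction.

Extend all paths ending in $R_a$, inside $R_a$, to one common point. This maps $K_5$ continuously into the plane so that disjoint edges have disjoint images. The van Kampen–Flores theorem [4] says that no such map exists.

For the other parts, note that a vertex touching at least two members of a shattered family lies in none of them. Its neighbors in different members are nonadjacent, which proves part 2. For part 3, index $\binom s2$ shattered sets by the edges of $K_s$. For each $a\in[s]$, choose a vertex touching exactly the sets whose edge contains $a$. Paths through the sets complete a subdivision of $K_s$.

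For part 4, we may assume $m=|V(X)|\ge2$. Let $R$ be the Ramsey number $R(m,m)$, and suppose $\tau\ge m2^R$. Index that many shattered sets by pairs $(A,i)$ with $A\subseteq[R]$ and $i\in[m]$. For $a\in[R]$, let $v_a$ touch exactly the sets with $a\in A$. Some $m$ of the vertices $v_a$ form a clique or an independent set.

If they form a clique, use as many as needed for the clique of $X$. For each remaining vertex of $X$, contract a separate set with the required neighborhood. If they are independent, identify them with $V(X)$, and for each edge $ab$ of $X$ contract the set $(\{a,b\},1)$ into $v_a$. In both cases, deleting everything else leaves $X$. ∎

**Corollary 2.** *The algorithms of Theorem 3 and Corollary 1 run in polynomial time on each fixed class in Lemma 5. No geometric representation is needed.*

This includes the coverage and throughput objectives of [1] on disk graphs with arbitrary radii and costs.

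The same construction converts vertex costs into undirected edge costs, with a slightly larger loss and without Fact 1.

**Theorem 4.** *Under the assumptions of Theorem 1, we can build in time $W^{O(\tau+1)}$ an undirected graph on the nodes of $H$ with the following properties. A tree of length $\ell$ containing top-floor node $r$ yields a connected set of weight at most $w(r)+\ell$ containing its labels. Every connected set $S\ni r$ is the label set of such a tree of length $O(\log\log W)\,w(S)$.*

*Proof:* Give each floor edge $xy$ length $w(x)+w(y)$. Join $(j,Z)$ to each node $u\in Z$ of its own floor, and to each node $u$ on the top floors of its private copies, by an edge of length $\ell(Z,u)$. There are no other edges.

In a tree rooted at $r$, the parent of $(j,Z)$ is labeled by a member of $Z$, because $(j,Z)$ separates its private copies from $r$. The argument of Lemma 3 therefore applies.

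Conversely, follow Lemma 4, but join $v$ directly to its memory node in each batch that contains $c(u)$ for a short child $u$. All members of that class touch the ball $O_{c'}$ found there, so this edge has length at most $6\delta(u)+w(v)<7w(v)$. A cell has at most $\sigma(c_0)$ subcells, and hence $O(\log\log W)$ batches. The other edges have total length at most $291\,w(S)$, as before. ∎

This graph does not depend on the demands. For bounded $\tau$ and polynomially bounded weights, the randomized online algorithm of [5] for edge costs thus gives a polynomial-time algorithm for online node-weighted group Steiner tree with a polylogarithmic competitive ratio.

## IV. HARDNESS RESULTS

Our reduction follows the scheme of short records and merged histories in [3]. We give a full proof because the classification needs instances whose blocks are split graphs.

### A. Tokens and Tests

A *word* is a map $x:[D]\times[q]\to\{0,1\}$. A *token* is a sequence $(p_l,y_l)_{l\le D}$ over $[q]\times\{0,1\}$. It *fits* $x$ if $x(l,p_l)=y_l$ for all $l$, so exactly $q^D$ tokens fit each word.

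A *test* is a sequence $(s_l,s'_l,\beta_l)_{l\le D}$ over $[q]^2\times\{0,1\}$. Coordinate $l$ of the test *agrees* with $x$ if $x(l,s_l)=\beta_l$. The *response* of $x$ is the token whose $l$-th entry is $(s_l,\beta_l)$ if coordinate $l$ agrees, and $(s'_l,x(l,s'_l))$ otherwise. It always fits $x$. A test is *biased* for $x$ if at least $9D/16$ coordinates agree with $x$.

**Claim 3.** *Let $\eta=e^{-D/128}$.*

1. *Each token fitting $x$ is the response of $x$ to exactly $(2q)^D$ tests.*
2. *At most an $\eta$ fraction of all tests are biased for $x$.*
3. *Suppose $x$ and $x'$ differ in at least a quarter of their positions, and a token fits both. Among the tests to which $x'$ responds with this token, at most an $\eta$ fraction are not biased for $x$.*

*Proof:* A word $x'$ produces a fitting entry $(p_l,y_l)$ in two ways, each realized by $q$ triples. Either $(s_l,\beta_l)=(p_l,y_l)$ and $s'_l$ is arbitrary, or $s'_l=p_l$, $s_l$ is arbitrary, and $\beta_l=1-x'(l,s_l)$. This proves part 1.

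In a uniform test, the coordinates agree with $x$ independently, each with probability $1/2$. Under the conditioning in part 3, the coordinates remain independent. The first way always agrees with $x$, and the second agrees exactly when $x(l,s_l)\ne x'(l,s_l)$. The expected number of agreements is then at least $5D/8$. Hoeffding's inequality with deviation $D/16$ proves parts 2 and 3. ∎

### B. Inapproximability and Classification

**Theorem 5.** *Assume ETH. Neither rooted nor unrooted MCSB has a deterministic polynomial-time $n^{o(1)}$-approximation, even for an explicit coverage function, on either of the following classes:*

1. *graphs whose blocks are all split graphs;*
2. *intersection graphs of balls in $\mathbb R^3$ with two distinct radii, whose ratio may grow with $n$.*

*Proof:* Under ETH, there is no constant $b$ such that $\kappa$-Clique on $M$-vertex graphs is solvable in time $O(M^b)$ for every fixed $\kappa$ [6]. Fix $\kappa\ge2$ and an instance $\Gamma$ with $M$ vertices.

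*Parameters.* There is one *slot* for each ordered pair $(a,b)$ of distinct elements of $[\kappa]$. Number the slots $1,\dots,L$. Choose $q=q(\kappa)\ge2$ so large that $\lambda=\lceil512\ln q\rceil$ satisfies $8\lambda^L\ln(4q^3)\le q$. Slot $i$ uses tokens and tests of length
$$D_i=\lambda^{i-1}\lceil8(\ln M)/q\rceil.$$

Greedily assign to the vertices of $\Gamma$ words of $qD_1$ bits with pairwise relative distance at least $1/4$. This is possible because each word excludes at most an $e^{-qD_1/8}\le1/M$ fraction of all words. In slot $i$, repeat each word $\lambda^{i-1}$ times. Since $\sum_{j<i}D_j\le D_i/(256\ln q)$, we have
$$e^{-D_i/128}\prod_{j<i}q^{D_j}\le e^{-D_i/256}\le\theta:=M^{-1/(32q)}.\tag{4}$$

*The graph.* There are $m=\kappa+\binom\kappa2$ stages. Stage $a\le\kappa$ fixes the tokens of all slots $(a,b)$. Each later stage belongs to a pair $a<b$ and fixes the tests of the slots $(a,b)$ and $(b,a)$.

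A *portal* of depth $t$ is a choice of all tokens and tests fixed by the first $t$ stages. Portals have weight one, and the root is the portal of depth zero. Each portal of depth $t-1<m$ has its own *hubs* of stage $t$ and forms a clique with them.

- If $t\le\kappa$, there is one hub for each $x\in V(\Gamma)$. It is adjacent to those depth-$t$ extensions of the portal whose new tokens all fit $x$.
- If stage $t$ belongs to $a<b$, there is one hub for each ordered pair $(x,y)$ of adjacent vertices of $\Gamma$. It *claims* $x$ for slot $(a,b)$ and $y$ for slot $(b,a)$. It is adjacent to those depth-$t$ extensions in which, in both slots, the claimed vertex responds to the new test with the stored token.

Keep only the component of the root. A portal, its hubs, and its immediate extensions induce a split graph, and these graphs are glued at portals in a tree pattern. Hence every block is split. By the choice of $q$, there are $O_\kappa(M)$ portals and $O_\kappa(M^3)$ vertices. The construction takes time $O_\kappa(M^{O(1)})$ with an absolute exponent.

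Let $\mu_i(t)$ be $(2q^2)^{D_i}$, $(2q)^{D_i}$, or $1$, according as the stages before $t$ fix nothing, only the token, or both the token and the test of slot $i$. A hub of stage $t$ has weight $W_t=\prod_i\mu_i(t)$. The users are the $U=W_1$ tuples consisting of one test per slot. A portal of depth $m$ covers the user given by its tests, and other vertices cover nothing. Let $f$ count covered users, and set $B=(2m+1)U$.

*Suppose $\Gamma$ has a clique $x_1,\dots,x_\kappa$.* Start at the root. At each portal reached, buy the hub for $x_a$ or $(x_a,x_b)$, as the stage requires, together with all its adjacent extensions. By Claim 3(1), we buy $U/W_t$ hubs at stage $t$ and at most $U$ portals of each depth. The total weight is at most $B$. Every user is covered, namely by the portal whose tokens are the responses of the $x_a$ to that user's tests.

*Suppose $\Gamma$ has no $\kappa$-clique.* Let $S$ be feasible. A path with fewest edges from the root to $S$ uses at most one hub per stage and weighs at most $B$. Adding it gives a connected set $S'$ that contains the root and weighs at most $2B$.

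For each non-root portal in $S'$, the set $S'$ contains its parent portal and an adjacent hub of that parent. Fix one such hub. These choices give each portal in $S'$ a unique *history* of hubs.

The history of a depth-$m$ portal names vertices $x_1,\dots,x_\kappa$ and makes a claim for each slot. Call slot $(a,b)$ *false* if its claim differs from $x_a$. Some slot is false, since there is no clique. Let $i=(a,b)$ be the false slot with the largest number. If its test is biased for $x_a$, let $v$ be the stage-$a$ hub of the history. Otherwise, let $v$ be the hub that makes the false claim. Charge the portal to $(v,i)$.

Fix $(v,i)$, with $v$ of stage $t$. All portals charged to it share their data and their history before stage $t$. We count the possible tests in each slot $j$.

- If $j>i$, the slot is not false, and there are at most $\mu_j(t)$ possibilities. This follows from Claim 3(1) when only the token is already fixed, and is immediate in the other two cases.
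- If $j<i$, there are at most $q^{D_j}\mu_j(t)$ possibilities.
- If $j=i$, there are at most $e^{-D_i/128}\mu_i(t)$ possibilities, by Claim 3(2) or 3(3) according to the type of $v$.

By (4), these portals cover at most $\theta W_t=\theta w(v)$ users. Summing over $(v,i)$ gives $f(S)\le2L\theta B=O_\kappa(\theta)\,U$. An $n^{o(1)}$-approximation would distinguish the two cases for large $M$, in time whose exponent does not depend on $\kappa$. This proves part 1.

*Balls.* Take the $n$-vertex graph just constructed. Place vertex $i$ at $\Lambda(i,i^2,i^3)$, and draw the edges as segments. No four of these points are coplanar. By integrality, the angles between incident segments are at least $n^{-O(1)}$. Likewise, the distances between disjoint edges, and between vertices and nonincident edges, are at least $\Lambda n^{-O(1)}$.

Choose a sufficiently large $\rho=n^{O(1)}$, and then a sufficiently large $\Lambda=n^{O(1)}$. Put a ball of radius $\rho$ at each vertex. Along each segment put unit balls whose consecutive centers are at distance in $(1,2]$, with the first and last centers at distance in $(\rho,\rho+1]$ from the ends. The intersection graph is a subdivision of the original graph and has $n'=n^{O(1)}$ vertices.

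Multiply the old weights by $n'$, give the new vertices weight one and no users, and use the budget $n'B+n'-1$. A feasible set of the old instance extends to a feasible set of the new one. Conversely, the old vertices of a new feasible set, if there are any, form an old feasible set. The gap is therefore preserved. ∎

**Theorem 6.** *Let $\mathcal C$ be a class that is closed under induced minors and contains every graph whose blocks all belong to $\mathcal C$. If $\mathcal C$ omits some split graph, then MCSB on $\mathcal C$ has a polynomial-time $O(\log k)$-approximation. Otherwise, under ETH, it has no deterministic polynomial-time $n^{o(1)}$-approximation.*

*Proof:* In the first case, use Lemma 5(4) and Theorem 3. In the second, $\mathcal C$ contains all instances of Theorem 5(1). ∎

For example, let $X$ be 2-connected. The graphs with no induced minor $X$ form such a class, and induced minors of split graphs are split. Under ETH, this class therefore admits a polynomial-time logarithmic approximation exactly when $X$ is a split graph.

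## V. RELATED WORK

After [1], D'Angelo, Delfaraz, and Gilbert [7] obtained $O(\sqrt B)$ without the degree factor. For equal costs, Cervenjak et al. [8] obtained any fixed positive power of the optimal radius as the ratio. Recursive greedy gives logarithmic ratios in quasi-polynomial time for walks [9] and directed trees [10]. Fact 1 achieves this for walks in polynomial time, building on work of Hajiaghayi and Yun described in [2].

The closest work is by Belgi and Nutov [3]. For budgeted node-weighted group Steiner tree they prove the ratio $O(F\log g)$, where $F$ depends on the maximum degree, an excluded minor, or an excluded subdivision. They also reduce to walks, which they equip with short lists of return vertices, and they also separate a root path from the forest off it. On those classes, their running time is a fixed polynomial. Ours has an exponent that depends on the class, but our ratio has no factor $F$. They further classify classes defined by finitely many forbidden induced subgraphs. That classification and Theorem 6 are incomparable. Their hardness results cover chordal graphs, and Theorem 5 is a variant of their scheme and of the Clique reduction of Hajiaghayi and Yun (see [3, Sections 1.7 and 7.1]).

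Known lower bounds leave little room in our guarantees. Halperin and Krauthgamer [11] exclude the ratio $\log^{2-\varepsilon}g$ for group Steiner tree on trees unless NP has quasi-polynomial Las Vegas algorithms. Trees are disk graphs, and their edge costs can be moved to the vertices. Thus the exponent 2 in Corollary 1 is optimal on disk graphs under that assumption. Since $\tau\le\log_2n$, the results in [3, Theorem 2 and Corollary 13] also show, under the Satisfiability Hypothesis, that the time in Theorem 3 cannot be reduced to $n^{O((\tau+1)^\beta)}$ for any $\beta<1$.

Several of our tools have older sources. Bartal and Mendel [12] represent paths using polynomially many copies of a metric's points. Lemma 1 combines Pajor's induction for the Sauer–Shelah lemma [13] with greedy fingerprints in the spirit of Kleitman and Winston [14]. Inequality (2) is the standard long-path decomposition. The $K_5$ argument follows the bounds on the VC-dimension of balls in [15], [16].

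## VI. CONCLUSION

On graphs of bounded hub dimension, connected sets with arbitrary vertex costs can be represented by walks in a polynomial-size digraph with constant loss. Routers with unequal costs and ranges in the planar disk model therefore admit a logarithmic approximation, whereas under ETH their three-dimensional counterpart does not. The constants and exponents are large, and we make no claim of practical efficiency. Two questions remain open: whether the dependence on $\tau$ can be moved from the exponent into the ratio, and how to classify induced-minor-closed classes that are not determined by their blocks.
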